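# Existence of Global Minima for Mixed-Integer Constrained Optimization with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Ozdaglar showed that a constrained problem attains its finite minimum value if its functions recede or retract along their asymptotically nonpositive directions. We extend their theorem to any number of integer variables. The hypotheses on the functions are theirs, with integrality counted as a constraint. We add one arithmetic condition: a single *critical subspace* must project onto a rational subspace of the integer coordinates. The functions may be nonconvex and discontinuous, and the problem need not have any rational recession direction. The condition is sharp for a class of continuous functions that contains the convex polynomials. For this class, when the continuous relaxation has a finite value, we perturb the lattice, the right-hand sides, and the cost (slightly, and orthogonally to the critical subspace). If the condition holds, every feasible perturbation has a global minimum. If it fails, almost none does. We give applications to quasi-convex polynomials over polyhedral sets and to continuous problems with periodic terms.

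**Key words.** Solution existence, mixed-integer programming, recession directions, rational subspaces, Baire category, quasi-convex polynomials.

## 1 Introduction

We study the problem

$$\begin{array}{rl}\text{minimize} & f_0(x)\\ \text{subject to} & f_i(x)\le 0,\ i=1,\dots,r,\qquad x\in G=\mathbb Z^p\times\Re^{n-p},\end{array}\tag{P}$$

in which $0\le p\le n$ and each $f_i:\Re^n\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc). The question is whether a finite minimum value must be attained. We write

$$C_i=\{x\mid f_i(x)\le0\},\quad i=0,1,\dots,r,\qquad C=\bigcap_{i=1}^rC_i .$$

For $p=0$, Tseng and Ozdaglar [17, Prop. 1] gave a general answer that contains theorems of Luo and Zhang [12], Auslender [1], and Belousov and Klatte [6]. Bertsekas and Tseng [7] developed related set intersection theorems and named integer variables as a topic for further work. Later continuous results include [11] and [13]. Integrality cannot be treated as one more constraint in [17], because the indicator function of $G$ violates the hypotheses there whenever $p\ge1$.

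For $p\ge1$, attainment with rational data was proved by Meyer [14] for linear programs and by Bank and Hansel [2] for quadratic programs. Convex and quasi-convex polynomial programs were studied under rationality assumptions by Belousov [5], Bank and Mandel [3], and Obuchowska [15]. The closest recent work is that of Del Pia and Sommerfeld [9]. They lift continuous results with real data to $p=1$ when a level set has finitely many connected components. For $p\ge2$ they treat quadratic problems with rational data, and they show that irrational data can destroy attainment even for linear programs.

We prove in Sec. 3 that the theorem of [17] holds for every $p$, provided that one subspace $V$, determined by the asymptotic directions of the functions, has a rational projection on the integer coordinates. The proviso is automatic for $p\le1$, and for $p=0$ we recover the theorem of [17]. The difficulty is that a receding ray may contain no point of $G$, while the hypotheses give no uniform control of neighboring rays. Sec. 2 overcomes this with Baire's theorem, applied along a chain of closed subgroups.

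In Sec. 4 we consider functions of the form

$$f_i(x)=h_i(A_ix)+b_i^Tx,\tag{1}$$

for which $V$ can be found by linear programming. If the $h_i$ are continuous and superlinear and the continuous relaxation has a finite value, our condition is necessary and sufficient for solvability under the perturbations described in the abstract. This covers convex polynomials with real coefficients. Sec. 5 treats objectives that are quasi-convex polynomials over a polyhedral set. Sec. 6 treats periodic terms and extends [9, Thm. 1.4] to polynomial objectives of any degree. For $p\ge1$ our hypotheses do not cover general indefinite quadratic objectives, for which see [2], [3], [9].

As for notation, $\|\cdot\|$ is the Euclidean norm, $\mathrm{dom}f=\{x\mid f(x)<\infty\}$, and $\mathrm{lev}_f(\gamma)=\{x\mid f(x)\le\gamma\}$. The projection onto the first $p$ coordinates is $\pi$, so $G=\pi^{-1}(\mathbb Z^p)$. A subspace is *rational* if it is spanned by rational vectors. The *rational hull* of a set is the smallest rational subspace containing it.

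## 2 Receding Directions and Lattice Points

The first two definitions are from [17].

**Definition 1** A unit vector $d$ is an *asymptotically nonpositive direction* (AND) of $f$ if some sequence $\{x^k\}\subseteq\mathrm{dom}f$ satisfies

$$\limsup_{k\to\infty}f(x^k)\le0,\qquad\|x^k\|\to\infty,\qquad x^k/\|x^k\|\to d .$$

Such a sequence is an *unbounded sequence* (US) associated with $d$.

**Definition 2** Let $S\subseteq\mathrm{dom}f$. The function $f$ *recedes below 0* along $d$ on $S$ if each $x\in S$ satisfies $f(x+\alpha d)\le0$ for all large $\alpha$. It *retracts* along an AND $d$ on $S$ if each US $\{x^k\}\subseteq S$ associated with $d$ satisfies

$$f(x^k-d)\le\max\{0,f(x^k)\}\quad\text{for all large }k.$$

For retraction, we omit "on $S$" when $S=\mathrm{dom}f$.

We also need a version of receding for sets.

**Definition 3** A vector $d$ *carries* a set $S$ into a set $T$ if, for each $x\in S$, there is $\bar\alpha$ such that $x+\alpha d\in T$ for all $\alpha\ge\bar\alpha$.

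The threshold $\bar\alpha$ need not be locally bounded in $x$. The next lemma makes it bounded on some open set.

**Lemma 1** Let $Y,T\subseteq\Re^n$ be closed, and let $O$ be nonempty and open in $Y$. If $d$ carries $O$ into $T$, then there are a number $N$ and a nonempty $O'\subseteq O$, open in $Y$, such that $O'+[N,\infty)d\subseteq T$.

**Proof.** The sets $\{x\in O\mid x+\alpha d\in T\ \forall\,\alpha\ge N\}$, $N=1,2,\dots$, are closed in $O$ and cover $O$. Since $O$ is locally compact, Baire's theorem shows that one of them has nonempty interior in $O$. ■

We will use three standard facts. The last two are forms of the approximation theorems of Dirichlet and Kronecker [8, Chaps. I and III].

**(F1)** If $V$ is a subspace and $\pi V$ is rational, then $G+V$ is closed and $V$ has a basis in $G$.

Indeed, $\pi V=\ker B$ for an integer matrix $B$, so $G+V=\{x\mid B\pi x\in B\mathbb Z^p\}$ is closed. For the basis, lift an integer basis of $\pi V$ to $V$ and add a basis of $V\cap\ker\pi$.

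**(F2)** If $\Gamma$ is an additive subgroup of $\Re^n$ and $v\in\mathrm{span}\,\Gamma$, then $z^k-\alpha^kv\to0$ for some $z^k\in\Gamma$ and $\alpha^k\to\infty$.

**(F3)** For any subspace $V$, we have $\mathrm{cl}(G+V)=G+U$, where $U$ is the inverse image under $\pi$ of the rational hull of $\pi V$.

Approximating an irrational ray by lattice points is a familiar device in convex integer programming [4], [10]. The following lemma iterates it without convexity.

**Lemma 2** Let $\Gamma$ be a closed additive subgroup of $\Re^n$, let $y\in\Re^n$, and let $v_1,\dots,v_\ell\in\mathrm{span}\,\Gamma$. Let $T_0,\dots,T_\ell$ be closed sets such that $v_j$ carries $T_j$ into $T_{j-1}$ for $j=1,\dots,\ell$. If $T_\ell$ contains a nonempty relatively open subset of

$$y+\mathrm{cl}\big(\Gamma+\mathrm{span}\{v_1,\dots,v_\ell\}\big),$$

then $T_0$ meets $y+\Gamma$.

**Proof.** Let $\Gamma_j=\mathrm{cl}(\Gamma+\mathrm{span}\{v_1,\dots,v_j\})$. These are closed subgroups, $\Gamma_0=\Gamma$, and $\Gamma_{j-1}+\Re v_j$ is dense in $\Gamma_j$. We show by downward induction that $T_j$ contains a nonempty relatively open subset of $y+\Gamma_j$. For $j=\ell$ this is the hypothesis.

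Assume the claim for some $j\ge1$. Lemma 1 gives $N$ and a nonempty $O'$, open in $y+\Gamma_j$, with

$$\tilde O=O'+[N,\infty)v_j\subseteq T_{j-1}.$$

Since $\Re v_j\subseteq\Gamma_j$, the set $\tilde O$ is open in $y+\Gamma_j$. It therefore suffices to show that $\tilde O$ meets $y+\Gamma_{j-1}$.

By density, $y+z+\beta v_j\in O'$ for some $z\in\Gamma_{j-1}$ and $\beta\in\Re$. By (F2), choose $z^k\in\Gamma$ and $\alpha^k\to\infty$ with $z^k-\alpha^kv_j\to0$. The points

$$o^k=y+z+\beta v_j+(z^k-\alpha^kv_j)$$

lie in $y+\Gamma_j$, so they lie in $O'$ for large $k$. For large $k$ we also have $\alpha^k-\beta\ge N$. Then

$$y+z+z^k=o^k+(\alpha^k-\beta)v_j$$

belongs to both $y+\Gamma_{j-1}$ and $\tilde O$. ■

When the directions span a subspace with rational projection, a single point can replace the open set.

**Lemma 3** Let $S_0,\dots,S_m$ be closed sets, and let $V$ be a subspace with $\pi V$ rational. Suppose that

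(i) $V$ is spanned by vectors that carry $S_m$ into itself;

(ii) for $j=1,\dots,m$, some $d_j\in V$ carries $S_j$ into $S_{j-1}$.

Then, for every $x\in S_m\cap(G+V)$, the set $S_0\cap G$ meets $x+V$.

**Proof.** By (i), there is a basis $e_1,\dots,e_s$ of $V$ whose members carry $S_m$ into itself. Let $E_j=\mathrm{span}\{e_1,\dots,e_j\}$. We claim that $S_m$ contains a nonempty relatively open subset of $x+E_j$ for each $j$. For $j=0$, take $\{x\}$. If the claim holds for $j-1$, Lemma 1 gives $N$ and a nonempty $O'$, open in $x+E_{j-1}$, with $O'+(N,\infty)e_j\subseteq S_m$. This set is open in $x+E_j$, which proves the claim.

Choose $y\in G\cap(x+V)$. By (F1), $V$ has a basis in $G$. Let $\Gamma\subseteq G\cap V$ be the lattice it generates. Apply Lemma 2 to the vectors $d_1,\dots,d_m,e_1,\dots,e_s$ and the sets $T_j=S_{\min\{j,m\}}$. Here $\Gamma+V=V$, and $S_m$ contains a nonempty relatively open subset of $y+V=x+V$. Hence $S_0$ meets $y+\Gamma\subseteq G\cap(x+V)$. ■

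## 3 Main Existence Result

Let

$$L(\gamma)=\mathrm{lev}_{f_0}(\gamma)\cap C\cap G .$$

A finite minimum value can be normalized to zero, and the task is then to show that $L(0)\ne\emptyset$. We use the following assumption.

**Assumption 1**

(a) For each $i\in\{1,\dots,r\}$ and each AND $d$ of $f_i$, at least one of the following holds:

&emsp;(i) $C_0\subseteq\mathrm{dom}f_i$, and $f_i$ recedes below 0 along $d$ on $\mathrm{dom}f_i$;

&emsp;(ii) $f_i$ retracts along $d$, and $f_i$ recedes below 0 along $d$ on $C_i$.

(b) For each AND $d$ of $f_0$, there is $F\subseteq\mathrm{dom}f_0$ such that $f_0$ retracts along $d$ on $F$ and recedes below 0 along $d$ on $\mathrm{dom}f_0\setminus F$. Unless $r=p=0$, $f_0$ also recedes below 0 along $d$ on $C_0$.

This is Assumption 1 of [17], relaxed as in Remarks 1 and 2 after Prop. 1 there. The only change is that the exemption for $r=0$ now reads $r=p=0$.

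For $I\subseteq\{0,\dots,r\}$, let $\Delta(I)$ be the set of vectors that are ANDs of every $f_i$, $i\in I$.

**Definition 4** A *reduction* of (P) is a sequence $(i_1,d_1),\dots,(i_m,d_m)$, with $m\ge0$ and distinct $i_j\in\{1,\dots,r\}$, such that the sets $I_j=\{0,\dots,r\}\setminus\{i_1,\dots,i_j\}$ have these properties:

1. For $j=1,\dots,m$, we have $d_j\in\Delta(I_{j-1})$, and (i) of Assumption 1(a) holds for $i_j$ and $d_j$.
2. For all $i\in I_m\setminus\{0\}$ and $d\in\Delta(I_m)$, (ii) of Assumption 1(a) holds.

We call $I^*=I_m$ the *core* and $V=\mathrm{span}\,\Delta(I^*)$ the *critical subspace* of the reduction. The span of the empty set is $\{0\}$.

Under Assumption 1 a reduction always exists: delete indices as in property 1 until no further deletion is possible. Deleting constraints in this way, and the least-norm argument in Step 1 below, come from [1], [12], [17]. The new part of the proof is the passage from $G+V$ back to $G$.

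**Proposition 1 (Existence of Mixed-Integer Global Minima)** Let $f_0,\dots,f_r$ be proper and lsc and satisfy Assumption 1. Suppose that $\pi V$ is rational for the critical subspace $V$ of some reduction. If $L(\gamma)\neq\emptyset$ for all $\gamma>0$, then $L(0)\ne\emptyset$.

**Proof.** Let $S_j=\bigcap_{i\in I_j}C_i$ for $j=0,\dots,m$. These sets are closed, and $L(0)=S_0\cap G$.

*Step 1: $S_m$ meets $G+V$.* For $k=1,2,\dots$, the set

$$Z^k=\mathrm{lev}_{f_0}(1/k)\cap(G+V)\cap\bigcap_{i\in I^*\setminus\{0\}}C_i$$

contains $L(1/k)\neq\emptyset$ and is closed by (F1). Let $x^k$ be a point of least norm in $Z^k$. Any cluster point of $\{x^k\}$ lies in $S_m\cap(G+V)$. So we may assume, after passing to a subsequence, that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$.

Then $d\in\Delta(I^*)\subseteq V$, so $G+V$ is invariant under translation along $d$. Every core constraint satisfies (ii) along $d$. Let $F$ be given by Assumption 1(b).

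Suppose that $x^k\in F$ for all $k$. Retraction of $f_0$ and of the core constraints gives $x^k-d\in Z^k$ for large $k$. But $d^Tx^k\to\infty$, so

$$\|x^k-d\|^2=\|x^k\|^2-2d^Tx^k+1<\|x^k\|^2$$

for large $k$. This contradicts the choice of $x^k$.

Hence some $x^k$ lies in $\mathrm{dom}f_0\setminus F$. For large $\alpha$, the point $x^k+\alpha d$ lies in $C_0$ by Assumption 1(b), and in the other $C_i$, $i\in I^*$, by (ii). It also lies in $G+V$.

*Step 2: $S_0$ meets $G$.* If $r=p=0$, this is Step 1. Otherwise every $f_i$, including $f_0$, recedes below 0 on $C_i$ along each of its ANDs. Thus every vector in $\Delta(I^*)$ carries $S_m$ into itself, and these vectors span $V$.

Next, $d_j\in\Delta(I_{j-1})\subseteq\Delta(I^*)\subseteq V$. Let $x\in S_j$. For $i\in I_j$, the vector $d_j$ is an AND of $f_i$, so $x+\alpha d_j\in C_i$ for large $\alpha$. Also $x\in C_0\subseteq\mathrm{dom}f_{i_j}$, so (i) gives $x+\alpha d_j\in C_{i_j}$ for large $\alpha$. Hence $d_j$ carries $S_j$ into $S_{j-1}$. Step 1 and Lemma 3 now give $S_0\cap G\ne\emptyset$. ■

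We comment on the hypotheses.

1. For $p\le1$, every subspace of $\Re^p$ is rational. So Prop. 1 contains [17, Prop. 1], and one integer variable requires no arithmetic condition. Unlike [9, Thm. 3.1], it places no bound on the number of components of a level set.

2. One cannot replace $V$ by the span of the ANDs common to all the functions. That span may be irrational when Prop. 1 applies, and it may be rational when existence fails.

   **Example 1** Let $p=n=3$ and $\sigma(x)=x_2-\sqrt2x_1-\frac12$.

   First take $f_0(x)=x_3^2$ and $f_1(x)=\sigma(x)^2-x_1$. The only common AND is $(1,\sqrt2,0)/\sqrt3$, and no nonzero multiple of it lies in $G$. Deleting $f_1$ along it gives the rational subspace $V=\Re^2\times\{0\}$, so Prop. 1 applies.

   Now take $f_0(x)=\sigma(x)^2$ and $f_1(x)=x_1^2+x_2^2-x_3$. The only common AND is $(0,0,1)$, but $V=\{d\mid d_2=\sqrt2d_1\}$ is not rational. The minimum value is 0 because $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\Re$. It is not attained because $\sigma$ has no integer zero.

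3. The last requirement in Assumption 1(b) is needed already for $r=0$ and $p=1$.

   **Example 2** Let $n=2$, $f_0(t,t)=\cos^2(\sqrt2\,\pi t)$, and $f_0=\infty$ off the diagonal (here $\pi$ is the number). The ANDs are $\pm(1,1)/\sqrt2$. Both are periods of $f_0$, so $f_0$ retracts along them. Its infimum over $t\in\mathbb Z$ is 0 and is not attained.

4. Footnote 3 of [17] asks whether, for convex functions and $p=0$, the inclusions $C_0\subseteq\mathrm{dom}f_i$ can be weakened to $C_0\cap\bigcap_i\mathrm{dom}f_i\neq\emptyset$. They cannot.

   **Example 3** Let $\phi(s,t)=(t-1)^2/s$ on $(0,1]\times[0,1]$, let $\phi(0,1)=0$, and let $\phi=\infty$ elsewhere. This function is convex and lsc with bounded domain. Put
   $$f_0(x)=x_1,\qquad f_1(x)=\phi(x_1,x_3)-x_2,\qquad f_2(x)=x_3 .$$
   The receding and retracting requirements hold by Lemma 4 below, and $(0,0,1)\in C_0\cap\mathrm{dom}f_1\cap\mathrm{dom}f_2$. We have $(\gamma,1/\gamma,0)\in L(\gamma)$ for $0<\gamma\le1$. However, $x_1\le0$ and $f_1(x)\le0$ force $x_3=1$, so $L(0)=\emptyset$.

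## 4 Linearly Receding Functions and the Necessity of Rationality

The following class was introduced in [17, Sec. 4].

**Assumption 2** The function $f$ is proper and $f(x)=h(Ax)+b^Tx$, where $A$ is a matrix and $h$ is proper and lsc. As $\|y\|\to\infty$, either $h(y)/\|y\|\to\infty$, or $b=0$ and $h(y)\to\infty$.

In the first case we call $h$ *superlinear*. Every convex polynomial has such a representation with $h$ real-valued, continuous, and superlinear; see [11, Lemmas 2.4 and 2.5]. The next lemma is essentially [17, Lemmas 2 and 4].

**Lemma 4** Let $f$ satisfy Assumption 2, and let $R=\{d\mid Ad=0,\ b^Td\le0\}$.

(a) If $\{f(x^k)\}$ is bounded above, $\|x^k\|\to\infty$, and $x^k/\|x^k\|\to d$, then $d\in R$.

(b) If $\inf f\le0$, the ANDs of $f$ are exactly the unit vectors in $R$.

(c) Let $d$ be an AND of $f$. If $b^Td<0$, then $f$ recedes below 0 along $d$ on $\mathrm{dom}f$. If $b^Td=0$, then $f$ retracts along $d$ and recedes below 0 along $d$ on $\mathrm{lev}_f(0)$.

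**Proof.** (a) If $h$ is superlinear, then $h(y)-\kappa\|y\|$ is bounded below for each $\kappa>0$. Dividing by $\|x^k\|$ gives $\kappa\|Ad\|+b^Td\le0$ for all $\kappa>0$, so $d\in R$. In the other case, $b=0$ and $\{Ax^k\}$ is bounded, so again $d\in R$.

For $d\in R$ we have $f(x+\alpha d)=f(x)+\alpha b^Td$ for all $\alpha\in\Re$. This gives (c). For (b), take $y^k\in\mathrm{dom}f$ with $\limsup f(y^k)\le0$. For a unit vector $d\in R$, the points $y^k+k(1+\|y^k\|)d$ form a US associated with $d$. The converse follows from (a). ■

Suppose that each $f_i$ satisfies Assumption 2, with the notation (1). Define

$$K(I)=\{d\mid A_id=0,\ b_i^Td\le0\ \ \forall\,i\in I\}.$$

Starting from $I=\{0,\dots,r\}$, repeat the following step as long as possible:

$$\text{delete from }I\text{ an index }i\ne0\text{ such that }b_i^Td<0\text{ for some unit vector }d\in K(I).\tag{2}$$

We use $i_j,d_j,I_j,I^*$ as in Definition 4, and we put $V=\mathrm{span}\,K(I^*)$. The outcome does not depend on the order of deletion. Indeed, if $J$ is a terminal set and $J\subseteq I$, then $K(I)\subseteq K(J)$, so no member of $J$ can be deleted from $I$. Thus $V$ depends only on the $A_i$ and $b_i$.

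**Proposition 2** Let $f_0,\dots,f_r$ satisfy Assumption 2, with $\mathrm{dom}f_0\subseteq\mathrm{dom}f_i$ for all $i$, and let $V$ be obtained from (2). If $\pi V$ is rational and (P) has a finite minimum value, then (P) has a global minimum.

**Proof.** Normalize the minimum value to 0. Then $\inf f_i\le0$ for all $i$. By Lemma 4, Assumption 1 holds and $\Delta(I)$ is the set of unit vectors in $K(I)$. On termination of (2), $b_i^Td=0$ for all $i\in I^*\setminus\{0\}$ and $d\in K(I^*)$. Hence (2) produces a reduction with critical subspace $V$, and Prop. 1 applies. ■

In particular, it is enough that $A_i$ and $b_i$ be rational for $i\in I^*$. To see that rationality of $\pi V$ is the exact condition, consider the perturbed problems

$$\text{minimize }f_0(x)+c^Tx\quad\text{subject to}\quad f_i(x)\le u_i,\ i=1,\dots,r,\quad x\in a+G .\tag{3}$$

Problem (3) is feasible whenever $u_i\ge f_i(a)$ for all $i$.

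**Proposition 3** Let $f_0,\dots,f_r$ have the form (1), with each $h_i$ real-valued, continuous, and superlinear. Suppose that $\inf_{x\in C}f_0(x)$ is finite, and let $V$ be obtained from (2). Then there is $\delta>0$ such that every feasible problem (3) with parameters in

$$\mathcal P=\{(a,u,c)\in\Re^n\times\Re^r\times V^\perp\mid\|c\|<\delta\}$$

has a finite minimum value, and the following hold.

(a) If $\pi V$ is rational, every such feasible problem has a global minimum.

(b) If $\pi V$ is not rational, the parameters in $\mathcal P$ for which (3) has a global minimum form a set of Lebesgue measure zero in $\Re^n\times\Re^r\times V^\perp$.

**Proof.** *Step 1: Finiteness and part (a).* Suppose that $b_0^Td<0$ for some $d\in K(I^*)$. Moving from a point of $C$ along $d$ makes $f_0$ arbitrarily negative and preserves the core constraints. Moving far enough along $d_m,\dots,d_1$ in turn then restores the other constraints without increasing $f_0$. This contradicts the hypothesis. Therefore

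$$V=K(I^*)=\{d\mid A_id=0,\ b_i^Td=0\ \ \forall\,i\in I^*\},$$

and the core functions are constant along $V$.

For $c\in V^\perp$, define $K_c(I)$ like $K(I)$, with $b_0+c$ in place of $b_0$. The cone $K_c(I^*)$ is invariant under translation by $V$. There is $\delta>0$ such that $K_c(I^*)\cap V^\perp=\{0\}$ for $\|c\|<\delta$. Otherwise, letting $c\to0$ would produce a unit vector in $K(I^*)\cap V^\perp$. Thus $K_c(I^*)=V$ for $\|c\|<\delta$. Since $d_j\in V$, we also have $d_j\in K_c(I_{j-1})$. So (2), applied to (3), yields the same core and the same $V$.

For each $\gamma$, the set

$$\{x\mid f_0(x)+c^Tx\le\gamma,\ \ f_i(x)\le u_i\ \ \forall\,i\in I^*\setminus\{0\}\}$$

is invariant under translation by $V$. By Lemma 4(a), its intersection with $V^\perp$ is compact. Hence the objective of (3) is bounded below even on the set defined by the core constraints alone. Part (a) follows from Prop. 2 after the substitution $x\mapsto x+a$.

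*Step 2: A relaxation with the same value.* Assume now that $\pi V$ is not rational. Let $U$ be as in (F3), and let $W=\pi^{-1}(\pi V)$. Then $W$ is a proper subspace of $U$, and $G+V$ is a countable union of translates of $W$.

Fix $a'\in U^\perp$. Put $Y=a'+G+U$ and

$$\rho_u(x)=\max_{i\in I^*\setminus\{0\}}\big(f_i(x)-u_i\big),\qquad\varphi_u(c)=\inf\{f_0(x)+c^Tx\mid x\in Y,\ \rho_u(x)\le0\},$$

with $\rho_u=-\infty$ if $I^*=\{0\}$. Call $u$ *regular* if $\rho_u$ does not take the value 0 at any of its local minima on $Y$.

A function on $Y$ has only countably many local minimum values, since each is its infimum over a member of a countable base. Adding $t(1,\dots,1)$ to $u$ subtracts $t$ from $\rho_u$. So each line parallel to $(1,\dots,1)$ contains only countably many irregular points. If $I^*=\{0\}$, every $u$ is regular.

We claim that, for regular $u$ and any $w\in U$, problem (3) with $a=a'+w$ has minimum value $\varphi_u(c)$. Its value is at least $\varphi_u(c)$ because $a+G\subseteq Y$. For the converse, let $\gamma>\varphi_u(c)$. By regularity and continuity, the set

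$$O=\{x\in Y\mid\rho_u(x)<0,\ f_0(x)+c^Tx<\gamma\}$$

is nonempty. It is open in $Y$, and $Y=a+\mathrm{cl}(G+V)$ by (F3). Let

$$S_j=\{x\mid f_0(x)+c^Tx\le\gamma,\ \ f_i(x)\le u_i\ \ \forall\,i\in I_j\setminus\{0\}\}.$$

Then $O\subseteq S_m$, each $d_j$ carries $S_j$ into $S_{j-1}$, and $S_m$ is invariant under translation by $V$. Apply Lemma 2 with $\Gamma=G$, $y=a$, $T_j=S_{\min\{j,m\}}$, and the vectors $d_1,\dots,d_m$ followed by a basis of $V$. It gives a point of $S_0\cap(a+G)$, which proves the claim.

*Step 3: Part (b).* Fix a regular $u$. If no $x\in Y$ satisfies $\rho_u(x)\le0$, then (3) is infeasible for all $w$ and $c$. Otherwise $\varphi_u$ is finite and concave on $\{c\in V^\perp\mid\|c\|<\delta\}$, so it is differentiable at almost every $c$ [16, Thm. 25.5].

Fix such a $c$, and suppose that (3) with $a=a'+w$ has a global minimum $x$. By Step 2, $x$ attains $\varphi_u(c)$. Thus $\varphi_u(c')\le\varphi_u(c)+(c'-c)^Tx$ for all $c'$, which forces $x\in\nabla\varphi_u(c)+V$. Since $x\in a'+w+G$, we obtain

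$$w\in\nabla\varphi_u(c)-a'+G+V .$$

The right side is a countable union of translates of $W$, so it meets $U$ in a null subset of $U$.

It remains to check that the set $\mathcal N$ of parameters admitting a global minimum is measurable. Let $\nu_k(a,u,c)$ be the minimum value of (3) under the extra constraint $\|x-a\|\le k$. By compactness, $\nu_k$ is lsc and is attained when finite. Hence

$$\mathcal N=\bigcup_k\Big\{\nu_k=\inf_\ell\nu_\ell<\infty\Big\}$$

is a Borel set. Integrate its characteristic function over $w$, then $c$, then $u$ (first along lines parallel to $(1,\dots,1)$), and finally $a'$. Tonelli's theorem shows that $\mathcal N$ has measure zero. ■

## 5 Quasi-Convex Polynomials over Polyhedral Sets

We turn to the objective functions studied in [17, Sec. 5].

**Assumption 3** We have $f=g$ on a nonempty polyhedral set $X=\{x\mid Bx\le\beta\}$ and $f=\infty$ elsewhere, where $g$ is a polynomial that is quasi-convex on $X$.

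Part (a) of the next lemma is [17, Lemma 5]. We include the short proof because we reuse it.

**Lemma 5** Let $f$ satisfy Assumption 3, and let $d$ be an AND of $f$.

(a) There is $F\subseteq X$ such that $f$ retracts along $d$ on $F$, and recedes below 0 along $d$ on $X\setminus F$ and on $\mathrm{lev}_f(0)$.

(b) If $X=\Re^n$, one can take $F=\emptyset$ or $F=\Re^n$.

**Proof.** (a) For $\gamma>0$, the closed convex set $\mathrm{lev}_f(\gamma)$ contains the tail of a US associated with $d$. So $d$ is a recession direction of this set [16, Thm. 8.2]. Hence $Bd\le0$, and for each $x\in X$ the polynomial $\alpha\mapsto g(x+\alpha d)$ is bounded above on $[0,\infty)$. It is therefore constant or tends to $-\infty$.

Let $F$ be the set of $x\in X$ for which it is constant. The receding properties follow. Let $\{x^k\}\subseteq F$ be a US associated with $d$. Each row $B_j$ satisfies $B_jd=0$ or $B_jx^k\to-\infty$. Thus, for large $k$, we have $x^k-d\in X$ and $f(x^k-d)=f(x^k)$.

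(b) Let $\bar x\in F$ and $x\in\Re^n$. The level set at height $\max\{g(\bar x),g(x)\}$ contains the line $\bar x+\Re d$, and hence the line $x+\Re d$. A nonconstant polynomial that is bounded above on $\Re$ tends to $-\infty$ at both ends, so it is not quasi-convex. Therefore $x\in F$. ■

We say that $f$ has *rational data* in either of two cases:

- It satisfies Assumption 2 with $A$ and $b$ rational.
- It satisfies Assumption 3 with $B$, $\beta$, and the nonconstant coefficients of $g$ rational.

**Lemma 6** Let $f$ have rational data, let $d$ be an AND of $f$, and let $U$ be the rational hull of $d$. Then every unit vector in $U$ sufficiently close to $d$ is an AND of $f$.

**Proof.** Every homogeneous rational linear equation satisfied by $d$ holds on $U$. Under Assumption 2, the result follows from this and Lemma 4(b).

Under Assumption 3, the rows with $B_jd=0$ vanish on $U$. So

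$$N=\{v\in U\mid B_jv<0\text{ whenever }B_jd<0\}$$

is a convex cone, open in $U$, with $d\in N$ and $X+N\subseteq X$.

Suppose first that $g$ is constant on $x+U$ for every rational $x\in X$. Rational points are dense in $X$, so the same holds for all $x\in X$. Let $\{y^k\}$ be a US associated with $d$. For any unit vector $e\in N$, the points $y^k+k(1+\|y^k\|)e$ form a US associated with $e$.

Otherwise, for some rational $x\in X$, the polynomial $v\mapsto g(x+v)$ on $U$ has degree $M\ge1$. Let

$$q(v)=\lim_{t\to\infty}t^{-M}g(x+tv)$$

be its leading form. It has rational coefficients in a rational basis of $U$. It is quasi-convex on $N$, being a limit of such functions. The proof of Lemma 5 gives $q(d)\le0$. If $q(d)<0$, then $f(x+ke)\to-\infty$ for all $e\in U$ near $d$, and the lemma follows. It remains to exclude $q(d)=0$.

Assume that $q(d)=0$. Fix $w\in U$, and let $\chi(t)=q(d+tw)$. Suppose that $\chi(t)=\kappa t^s+O(t^{s+1})$ with $\kappa\ne0$ and $1\le s<M$. By quasi-convexity, $\chi$ is not negative on both sides of 0. Replacing $w$ by $-w$ if necessary, we may thus assume $\kappa>0$.

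Fix $t>0$ with $d+tw\in N$. For $\lambda\geq1$, quasi-convexity at the midpoint of $d+tw$ and $(2\lambda-1)d$ gives

$$\lambda^M\chi\big(t/(2\lambda)\big)=q\big(\lambda d+\tfrac t2w\big)\le\max\{\chi(t),0\}.$$

The left side tends to $\infty$ with $\lambda$, a contradiction. Hence $\chi(t)=q(w)t^M$.

By homogeneity, $q(w+\alpha d)=q(w)$ for all $w\in U$ and $\alpha\in\Re$. The vectors in $U$ along which the derivative of $q$ vanishes identically form a rational subspace. This subspace contains $d$, so it equals $U$. Then $q$ is constant, contradicting $M\ge1$. ■

**Proposition 4** Let $f_0$ satisfy Assumption 3. Let each of $f_1,\dots,f_r$ be either a quasi-convex polynomial on $\Re^n$ or a real-valued function satisfying Assumption 2. Suppose that (P) has a finite minimum value, normalized to 0. Then (P) has a global minimum if $\pi V$ is rational for some reduction. This condition holds if $p\le1$, or if the functions in the core of some reduction have rational data.

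**Proof.** Lemmas 4 and 5 give Assumption 1, so the first assertion follows from Prop. 1. The case $p\le1$ is immediate. If the core has rational data, Lemma 6 shows that $V$ contains the rational hull of every $d\in\Delta(I^*)$. Thus $V$ is a sum of rational subspaces, and both $V$ and $\pi V$ are rational. ■

Here the objective may have any degree and need be quasi-convex only on $X$. No rationality is required of the constraints outside the core.

## 6 Further Applications

Prop. 1 also gives new results without integer variables. A constraint such as $\sin x_1\le0$ violates Assumption 1, but it can be handled by adding an integer variable that counts periods.

**Proposition 5** Let $f_0,\dots,f_r$ be real-valued and satisfy Assumption 2, and let $V$ be obtained from (2). Let $\Theta\in\Re^{s\times n}$, and let $\psi_0,\dots,\psi_r:\Re^s\to\Re$ be lsc and $\mathbb Z^s$-periodic. If $\Theta V$ is rational, then the problem

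$$\text{minimize }f_0(x)+\psi_0(\Theta x)\quad\text{subject to}\quad f_i(x)+\psi_i(\Theta x)\le0,\ i=1,\dots,r,\quad x\in\Re^n$$

has a global minimum whenever its minimum value is finite.

**Proof.** Define

$$\tilde f_i(z,y,x)=\begin{cases}f_i(x)+\psi_i(y)&\text{if }y\in[0,1]^s\text{ and }\Theta x-z-y=0,\\ \infty&\text{otherwise.}\end{cases}$$

The given problem is equivalent to (P) for the functions $\tilde f_i$, with $z\in\mathbb Z^s$ as the integer variables. These functions have a common domain. Since $\psi_i$ is bounded below on $[0,1]^s$, they satisfy Assumption 2 with the linear maps

$$(z,y,x)\mapsto(A_ix,\ y,\ \Theta x-z-y)$$

and the linear terms $b_i^Tx$. The cones in (2) become $\{(\Theta d,0,d)\mid d\in K(I)\}$. So the core is unchanged, and the critical subspace projects onto $\Theta V$. Prop. 2 applies. ■

For example, Prop. 5 covers programs in which each function is a convex polynomial plus a trigonometric polynomial, provided that $\Theta V$ is rational for the matrix $\Theta$ of frequencies.

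Del Pia and Sommerfeld [9, Thm. 1.4] consider convex quadratic constraints and a quadratic objective, all with rational data. They prove attainment when the objective is bounded above and below on the mixed-integer feasible set. Lemma 3 extends this to any degree, to real coefficients, and to nonconvex constraints of the form (1).

**Proposition 6** Let $f_1,\dots,f_r$ be real-valued and satisfy Assumption 2. Let $V$ be obtained from (2) with $A_0=0$ and $b_0=0$. Suppose that $\pi V$ is rational and $C\cap G\ne\emptyset$. Then every polynomial $g$ that is bounded above and below on $C\cap G$ attains its minimum there.

**Proof.** Let $S_j=\bigcap_{i\in I_j\setminus\{0\}}C_i$. Each $d_j$ lies in $V$ and carries $S_j$ into $S_{j-1}$. Since $b_0=0$, we have $K(I^*)=V$, and $S_m$ is invariant under translation by $V$. The set $Z=S_m\cap(G+V)$ is closed, is invariant under translation by $V$, and contains $C\cap G$. By Lemma 4(a), $Z\cap V^\perp$ is compact.

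Let $x\in Z$. By Lemma 3, $x+V$ meets $C\cap G$. We claim that $g$ is constant on $x+V$. If not, let $M\ge1$ be its degree there, and let $q$ be its leading form. By (F1), $G\cap V$ contains a lattice spanning $V$, so $q(z)\ne0$ for some $z\in G\cap V$.

For each integer $k\ge1$, the closed sets

$$S_j^k=\{y\mid y+\ell kz\in S_j,\ \ell=0,\dots,M\}$$

satisfy the hypotheses of Lemma 3, and $S_m^k=S_m$. So there is $y\in x+V$ with $y,\,y+kz,\,\dots,\,y+Mkz\in C\cap G$. Taking the $M$th difference of $g$ along these points gives

$$M!\,k^M|q(z)|\le2^M\sup_{C\cap G}|g| .$$

This fails for large $k$, which proves the claim. Consequently $g(C\cap G)=g(Z)=g(Z\cap V^\perp)$, and this set is compact. ■
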